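# A note on the adaptive estimation of the conditional density of an unseen category by wavelet methods

Claude

*Autonomous unpublished manuscript*

**Abstract:** We observe $n$ iid pairs made of a continuous vector in $[0,1]^d$ and a discrete label. For a fixed $T>2$ and $N=\lfloor Tn\rfloor$, we estimate the density of the $(N+1)$-th vector given that its label differs from the $N$ previous ones. We assume that this event has probability bounded below, and that the densities of the categories are bounded and lie in a common Besov ball $\mathbf B^s_{r,q}(M)$ with $s>d/r$. We determine the exact order of the minimax $\mathbb L_p$ risk, outside the boundary between the dense and sparse zones, and we attain it with an adaptive wavelet estimator. If $\gamma$ is the usual exponent of density estimation, the extrapolation costs nothing in rate if and only if $T\le 1/\gamma$. In the dense zone this condition reads $T\le 2+d/s$. For larger $T$ the rate is $(\ln n/n)^{1/T}(\ln n)^{-1/2}$.

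**AMS 2000 subject classifications:** 62G07, 62G20.
**Keywords and phrases:** Conditional density estimation, Unseen species, Minimax rates, Wavelet methods.

## 1. Introduction

The density of a continuous vector given a discrete one can be estimated by kernels (Li and Racine (2003)) or by wavelets (Chesneau and Doosti (2016)). The wavelet estimator of the latter paper assumes that every category has probability at least $c$, and it returns zero for a category whose empirical frequency is below $c/2$. However, a discrete vector with support $\{0,\ldots,\nu\}^{d_*}$ has more than $n$ categories once $d_*$ is a large multiple of $\ln n$. Much of the population may then lie in categories that the sample has missed. In this note we ask what the continuous vector looks like on the categories still to be discovered, and how far ahead this can be predicted.

The model is the following. Let $(\mathbf X_i,Y_i)_{i\ge1}$ be iid, with $\mathbf X_i\in[0,1]^d$ and $Y_i$ in a countably infinite set of labels. Put $\rho_m=P(Y_1=m)$, and let $g_m$ be the density of $\mathbf X_1$ given $\{Y_1=m\}$. Fix $T>2$ and set $N=\lfloor Tn\rfloor$. The density of $\mathbf X_{N+1}$ given the event $\{Y_{N+1}\notin\{Y_1,\ldots,Y_N\}\}$ is

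$$g_{\rm new}=\frac{f_{\rm new}}{\rho_{\rm new}},\qquad f_{\rm new}=\sum_m\rho_m(1-\rho_m)^Ng_m,\qquad \rho_{\rm new}=\int f_{\rm new}.\tag{1.1}$$

We wish to estimate $g_{\rm new}$ from the first $n$ pairs. For instance, if $Y$ is a species and $\mathbf X$ a location, $g_{\rm new}$ tells where discoveries will be made when the survey is $T$ times larger.

The prediction of the *number* of new categories goes back to Good (1953), Good and Toulmin (1956) and Efron and Thisted (1976). Orlitsky *et al.* (2016) found the range in which it is possible. The closest work to ours is that of Polyanskiy and Wu (2019). They prove that the normalized minimax error is of order $n^{-1/2}$ for $T\le2$, and of order $n^{-1/T}$, up to logarithms, for $T>2$. Eriksson (2026) improves the logarithm in the upper bound. Chao *et al.* (2017) apply Good–Turing ideas to scalar indices of trait diversity. We know of no minimax result for the density (1.1).

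One might expect the costs of extrapolation and of smoothing to compound as soon as $T>2$. We show that, under the assumptions of Section 3, they do not. Up to an explicit horizon that always exceeds $2$, the horizon itself included, $g_{\rm new}$ can be estimated at the same rate as if we had $n$ direct observations from it. Past this horizon, the exponent is that of Polyanskiy and Wu. Our estimator splits the Good–Toulmin weights into layers, and thresholds the wavelet coefficients of each layer separately. Thus the data choose the amount of extrapolation coefficient by coefficient.

Section 2 fixes the notation for wavelets and Besov balls. Section 3 contains the estimator and the two theorems. Section 4 illustrates them, and Section 5 gives the proofs.

## 2. Multidimensional wavelet bases and Besov balls

We use the tensor product basis of $\mathbb L_2([0,1]^d)$ built from $C^1$ Daubechies wavelets, with the boundary correction of Cohen *et al.* (1993) and coarsest level $\tau\ge1$. We write it as $\{\Psi_{j,\iota}:\ j\ge\tau-1,\ \iota\in I_j\}$, where level $\tau-1$ holds the scaling functions. Then $D_j=|I_j|\asymp2^{jd}$. Constant functions are spanned by level $\tau-1$, so $\int\Psi_{j,\iota}=0$ for $j\ge\tau$.

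We need two standard properties (see Meyer (1992) and Härdle *et al.* (1998)). If $h_j=\sum_{\iota\in I_j}v_{j,\iota}\Psi_{j,\iota}$, then

$$\|h_j\|_p\asymp2^{jd(1/2-1/p)}\|v_j\|_p,\qquad1\le p\le\infty,\tag{2.1}$$

$$\Big\|\sum_jh_j\Big\|_p\le C\Big(\sum_j\|h_j\|_p^2\Big)^{1/2},\qquad2\le p<\infty.\tag{2.2}$$

Let $\theta_j(h)=(\int h\Psi_{j,\iota})_{\iota\in I_j}$. For $s>0$ and $r,q\in[1,\infty]$, the ball $\mathbf B^s_{r,q}(M)$ is the set of functions $h$ such that the sequence

$$\big(2^{j(s+d/2-d/r)}\|\theta_j(h)\|_r\big)_{j\ge\tau-1}$$

has $\ell_q$ norm at most $M$. It is a usual Besov ball when $s$ is below the regularity of the basis. We denote by $M_0$ this norm for the constant function $1$.

## 3. Conditional density estimation

Let $\mathcal F_n$ be the set of distributions of $(\mathbf X_1,Y_1)$ that satisfy the following assumptions.

**(B1)** For every $m$, $g_m\le C_0$, where $C_0>1$ is known.

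**(B2)** $\rho_{\rm new}\ge c$, where $c\in(0,1)$ is known.

**(B3)** For every $m$, $g_m\in\mathbf B^s_{r,q}(M)$.

No relation between $\rho_m$ and $g_m$ is assumed. Assumption **(B2)** says that discoveries still occur at time $N$. It requires at least of order $n$ categories.

*The weights.* Let $\beta=1/2-1/T>0$. Fix a nonnegative $C^\infty$ function $H$, supported in $[0,2]$, such that $\sum_{\ell\in\mathbb Z}H(u-\ell)=1$. For $u\ge0$, with $\partial=d/du$, put

$$\mu_\ell(u)=-\frac1\beta\,\partial\Big(\partial+\frac12\Big)\big[e^{-u/T}H(u-\ell)\big]\quad(\ell\ge1),\qquad\mu_0(u)=\frac{e^{-u/T}}T-\sum_{\ell\ge1}\mu_\ell(u).$$

Since $\partial(\partial+\frac12)e^{-u/T}=-\beta e^{-u/T}/T$, every $\mu_\ell$, including $\mu_0$, is smooth and supported in $[\ell,\ell+2]$. With $L_k$ the Laguerre polynomial of degree $k$, define

$$w_\ell(k)=\int_0^\infty\mu_\ell(u)L_k(u)\,du,\qquad k,\ell\ge0.$$

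The sum of these layers is the Good–Toulmin weight $(1-T)^k$.

*The coefficients.* Let $n'=n-\sqrt n\ln n$, and draw an independent Poisson variable $\tilde n$ with mean $n'$. If $\tilde n>n$, set $\widehat f=0$. Otherwise, let $n_m$ be the number of $i\le\tilde n$ with $Y_i=m$, put $k_i=n_{Y_i}-1$, and define

$$\widehat\theta_{\ell,j}=\Big(\frac1{n'}\sum_{i\le\tilde n}w_\ell(k_i)\Psi_{j,\iota}(\mathbf X_i)\Big)_{\iota\in I_j},\qquad\widehat\sigma_\ell^2=\frac1{n'^2}\sum_{i\le\tilde n}w_\ell(k_i)^2+\frac{e^{2\beta\ell}}{n(\ell+1)^2}.$$

*The thresholding.* For $v\in\mathbb R^D$, write $v_{(1)}\ge\cdots\ge v_{(D)}$ for the ordered absolute values. Given $\sigma>0$ and a constant $\kappa\ge1$, set

$$t_i=\kappa\sigma\sqrt{\ln(8D/i)},\qquad\widehat k=\max\{i:v_{(i)}\ge3t_i\},\tag{3.1}$$

with $\max\emptyset=0$. The vector $\mathcal T(v,\sigma)$ keeps the $\widehat k$ entries of $v$ that are largest in absolute value, and sets the others to zero. This is a false discovery rate rule, as in Abramovich and Benjamini (1996) and Abramovich *et al.* (2006).

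*The estimator.* Let $\ell_1=\lfloor\ln(n/\ln n)\rfloor$, and let $j_1$ be the largest integer with $2^{j_1d}\le n/(\ln n)^2$. We define

$$\widehat f=\sum_{\ell=0}^{\ell_1}\sum_{j=\tau-1}^{j_1}\sum_{\iota\in I_j}\mathcal T(\widehat\theta_{\ell,j},\widehat\sigma_\ell)_\iota\Psi_{j,\iota},\qquad\widehat\rho=\int\widehat f,\qquad\widehat g=\frac{\widehat f}{\widehat\rho}\mathbf 1_{\{\widehat\rho\ge c/2\}}.\tag{3.2}$$

The truncated ratio is borrowed from Vasiliev (2014) and Chesneau and Doosti (2016). The estimator does not use $s$, $r$, $q$ or $M$. One may remove its randomization by averaging over $\tilde n$, which does not increase the risk.

We call $2rs>d(p-r)$ the *dense zone*; it includes every $r\ge p$. We call $2rs<d(p-r)$ the *sparse zone*. Put

$$\gamma=\frac s{2s+d}\ \text{ (dense zone)},\qquad\gamma=\frac{s-d/r+d/p}{2s-2d/r+d}\ \text{ (sparse zone)},$$

and $R_n=(\ln n/n)^{1/T}(\ln n)^{-1/2}$. In both zones $\gamma<1/2$.

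**Theorem 3.1.** *Let $T>2$, $1\le p<\infty$, $r,q\in[1,\infty]$, $M>0$ and $s>d/r$, with $2rs\ne d(p-r)$. Let $\kappa$ be larger than a constant depending only on $p$, $T$, $C_0$, $H$ and the basis. Then there is a constant $C>0$ such that, for $n$ large enough,*

$$\sup_{\mathcal F_n}E\|\widehat g-g_{\rm new}\|_p^p\le C\Theta_n^p,$$

*where*

$$\Theta_n=\begin{cases}n^{-\gamma},&\text{for }T\le1/\gamma\text{ in the dense zone},\\[2pt](\ln n/n)^\gamma,&\text{for }T\le1/\gamma\text{ in the sparse zone},\\[2pt]R_n,&\text{for }T>1/\gamma.\end{cases}$$

*The same bound holds for $E\|\widehat f-f_{\rm new}\|_p^p$ without* **(B2)**.

**Theorem 3.2.** *Let the parameters be as in Theorem 3.1, with $M>M_0$. There is a constant $c_*>0$ such that, for $n$ large enough,*

$$\inf_{\tilde g}\sup_{\mathcal F_n}E\|\tilde g-g_{\rm new}\|_p^p\ge c_*\Theta_n^p,$$

*where the infimum is over all estimators based on the first $n$ pairs. The bound already holds for distributions with $O(n)$ categories.*

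The first two values of $\Theta_n$ are the minimax rates of ordinary density estimation (see Donoho *et al.* (1996)). Hence extrapolation is free exactly when $T\le1/\gamma$. Not even an iterated logarithm is lost at $T=1/\gamma$.

The case $0<T\le2$ reduces to the one above. Choose $T_0\in(2,1/\gamma]$ and apply (3.2), with ratio $T_0$, to the first $\lceil N/T_0\rceil$ pairs. The proof uses only $N=Tn+O(1)$, so the ordinary rate is again attained.

## 4. A short illustration

Table 1 gives some values of the largest ratio $N/n$ for which extrapolation is free. The horizon grows when the densities are rougher or the dimension is higher. These values come from the theorems; we report no simulation.

TABLE 1. *The horizon $1/\gamma$.*

| $d$ | $s$ | $r$ | $p$ | Ordinary rate | Horizon |
|---|---|---|---|---|---|
| 1 | 2 | $\infty$ | any | $n^{-2/5}$ | $5/2$ |
| 1 | 1 | $\infty$ | any | $n^{-1/3}$ | $3$ |
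| 3 | 1 | $\infty$ | any | $n^{-1/5}$ | $5$ |
| 1 | $3/2$ | 1 | 2 | $n^{-3/8}$ | $8/3$ |
| 1 | $3/2$ | 1 | 6 | $(\ln n/n)^{1/3}$ | $3$ |

Here is an informal explanation, in which logarithms are ignored. Layer $\ell$ behaves like a Besov function of size $e^{-\ell/T}$, estimated from $ne^{-\ell}$ observations. Its error is about $n^{-\gamma}e^{\ell(\gamma-1/T)}$. So the first layer dominates when $T<1/\gamma$, and the last one dominates when $T>1/\gamma$. At $T=1/\gamma$ all the layers compete. Their errors then sit at different resolution levels, and Lemma A.1 shows that their sizes are square summable.

For comparison, suppose that one keeps the same layers $0,\ldots,\ell$ at every level up to $j$, without thresholding, and that $r\ge p$. Balancing the bounds $e^{-\ell/T}$, $2^{-js}$ and $e^{\beta\ell}(2^{jd}/n)^{1/2}$ gives only $n^{-s/(Ts+d)}$. For $s=d=1$ and $T=3$ this is $n^{-1/4}$, whereas (3.2) attains $n^{-1/3}$.

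## 5. Proofs

Below, $C$ is a positive constant that may change from line to line. It does not depend on $n$, $j$, $\ell$ or the distribution. We always take $n$ large.

Recall that $0\le e^{-N\rho}-(1-\rho)^N\le N\rho^2e^{-N\rho}\le1/N$ for $\rho\in[0,1]$. With the mean value theorem, this gives

$$\sup_{\rho\in[0,1]}\big|(1-\rho)^N-e^{-TS\rho}\big|\le\frac{C\ln n}{\sqrt n}=o(R_n)\qquad\text{whenever }|S-n|\le2\sqrt n\ln n.\tag{5.1}$$

The choice of $\ell_1$ gives

$$\ell_1^{-1/2}e^{-\ell_1/T}\asymp n^{-1/2}e^{\beta\ell_1}\asymp R_n\le C\Theta_n.\tag{5.2}$$

### 5.1. Proof of Theorem 3.1

If $p<2$, we bound the risk by using the case $p=2$. Both cases are in the dense zone because $s>d/r$. If $r>p$, Hölder's inequality allows us to replace $r$ by $p$ and $M$ by $CM$. So we assume $p\ge2$ and $r\le p$.

Put $s'=s-d/r+d/p$. Then $s'>\gamma d$. This is clear if $r=p$. If $r<p$, it follows from $s'\ge\gamma(2s-2d/r+d)$ and $s>d/r$. For $v\in\mathbb R^{I_j}$, write $|v|_j=2^{jd(1/2-1/p)}\|v\|_p$. By **(B3)**, $|\theta_j(g_m)|_j\le C2^{-js'}$.

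We have $|\widehat\rho-\rho_{\rm new}|\le\|\widehat f-f_{\rm new}\|_p$ and $g_{\rm new}\le C_0$. Considering the events $\{\widehat\rho\ge c/2\}$ and $\{\widehat\rho<c/2\}$ separately, we obtain from **(B2)**

$$\|\widehat g-g_{\rm new}\|_p\le\frac{2(1+C_0)}c\|\widehat f-f_{\rm new}\|_p.$$

It is therefore enough to study $\widehat f$, and **(B2)** is not used again. Chernoff's bound gives $P(\tilde n>n)\le e^{-(\ln n)^2/2}$, so we only need to bound the error on $\mathcal E=\{\tilde n\le n\}$. We define the counts $n_m$ on the whole probability space by using the infinite sequence of pairs. They are independent Poisson variables with means $\lambda_m=n'\rho_m$.

**Decomposition of the error.** With $b_\ell$ as in Lemma A.1, put

$$f_\ell=\sum_m\rho_mb_\ell(\lambda_m)g_m,\qquad B_\ell=e^{\ell/T}\sum_m\rho_m|b_\ell(\lambda_m)|,\qquad V_\ell=\sqrt n\,e^{-\beta\ell}\,\widehat\sigma_\ell,$$

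and $U_\ell=\max(B_\ell,V_\ell)$. Lemma A.1 and Jensen's inequality show that, on $\mathcal E$,

$$U_\ell\le C(\ell+1)^{-1/2},\qquad\sum_{\ell\ge0}U_\ell^2\le C.\tag{5.3}$$

Write $\theta_{\ell,j}=\theta_j(f_\ell)$. By **(B3)**,

$$\|\theta_{\ell,j}\|_r\le A_{\ell,j}:=Me^{-\ell/T}B_\ell\,2^{-j(s+d/2-d/r)}.\tag{5.4}$$

There are three deterministic errors.

- By Lemma A.1 and (5.1), $\|\sum_{\ell\ge0}f_\ell-f_{\rm new}\|_p\le CR_n$.
- By **(B1)**, (5.3) and (5.2), $\sum_{\ell>\ell_1}\|f_\ell\|_p\le CR_n$.
- By (2.1) and (5.4), the levels $j>j_1$ of all the $f_\ell$ contribute at most $C2^{-j_1s'}\le Cn^{-\gamma}\le C\Theta_n$.

Hence (2.1) and (2.2) give, on $\mathcal E$,

$$\|\widehat f-f_{\rm new}\|_p\le C\Theta_n+C\Big(\sum_{j\le j_1}\Big(\sum_{\ell\le\ell_1}|\mathcal T(\widehat\theta_{\ell,j},\widehat\sigma_\ell)-\theta_{\ell,j}|_j\Big)^2\Big)^{1/2}.\tag{5.5}$$

Let $\mathcal Y$ be the $\sigma$-field generated by $\tilde n$ and the labels. Put $W_m=n_mw_\ell(n_m-1)$, with $W_m=0$ if $n_m=0$. Then

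$$E(\widehat\theta_{\ell,j}\mid\mathcal Y)=\frac1{n'}\sum_mW_m\theta_j(g_m),\qquad EW_m=\lambda_mb_\ell(\lambda_m).$$

Thus $\widehat\theta_{\ell,j}=\theta_{\ell,j}+\zeta_{\ell,j}+\xi_{\ell,j}$, where

$$\zeta_{\ell,j}=\frac1{n'}\sum_m(W_m-EW_m)\theta_j(g_m),\qquad\xi_{\ell,j}=\widehat\theta_{\ell,j}-E(\widehat\theta_{\ell,j}\mid\mathcal Y).$$

Let $t_i$ be the thresholds (3.1) for $D=D_j$ and $\sigma=\widehat\sigma_\ell$, and let $t=(t_i)_{i\le D_j}$. Define

$$\Omega_{\ell,j}=2^{jd(1/2-1/p)}\Big(\sum_i\min\big((\theta_{\ell,j})_{(i)},t_i\big)^p\Big)^{1/p},$$

$$Z_{\ell,j}=\big(|\xi_{\ell,j}|_j+3|t|_j\big)\mathbf 1_{\{(\xi_{\ell,j})_{(i)}>t_i\text{ for some }i\}}.$$

We apply Lemma A.2 with centre $\theta_{\ell,j}+\zeta_{\ell,j}$. Since the decreasing rearrangement is a contraction in $\ell_p$, we get

$$|\mathcal T(\widehat\theta_{\ell,j},\widehat\sigma_\ell)-\theta_{\ell,j}|_j\le C\big(|\zeta_{\ell,j}|_j+Z_{\ell,j}+\Omega_{\ell,j}\big).\tag{5.6}$$

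We treat these three terms one after the other.

**Upper bound for $\zeta_{\ell,j}$.** By Lemma A.1, $|W_m|\le Ce^{\beta\ell}\sqrt{n_m}$. Moreover $En_m=\lambda_m$ and

$$En_m^{p/2}\le C(\lambda_m+\lambda_m^{p/2})\le Cn^{p/2}\rho_m.$$

The Rosenthal and Jensen inequalities give, for each coordinate $\iota$,

$$E|(\zeta_{\ell,j})_\iota|^p\le Ce^{p\beta\ell}n^{-p/2}\sum_m\rho_m|\theta_j(g_m)_\iota|^p.$$

Summing over $\iota$, we obtain

$$(E|\zeta_{\ell,j}|_j^p)^{1/p}\le Ce^{\beta\ell}n^{-1/2}2^{-js'}.\tag{5.7}$$

**Upper bound for $Z_{\ell,j}$.** We work conditionally on $\mathcal Y$, on the event $\mathcal E$, and write $\xi=\xi_{\ell,j}$ and $D=D_j$. The $\mathbf X_i$ are then independent, with densities bounded by $C_0$.

Choose a set $J\subset I_j$ of size $i$ and signs $(z_\iota)_{\iota\in J}$. The function $h=\sum_Jz_\iota\Psi_{j,\iota}$ satisfies $\|h\|_2^2=i$ and $\|h\|_\infty\le C2^{jd/2}$. So $\sum_Jz_\iota\xi_\iota$ is a sum of independent centred variables, with total variance at most $C_0i\widehat\sigma_\ell^2$. Each summand is bounded by

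$$\frac{C2^{jd/2}e^{\beta\ell}}{n\sqrt{\ell+1}}\le C\widehat\sigma_\ell\Big(\frac{2^{jd}(\ell+1)}n\Big)^{1/2}\le\frac{C\widehat\sigma_\ell}{\sqrt{\ln n}}.$$

As $\ln(8D)\le C\ln n$, the Bernstein inequality yields

$$P\Big(\sum_Jz_\iota\xi_\iota>it_i\,\Big|\,\mathcal Y\Big)\le(8D/i)^{-i\kappa^2/(C_1(1+\kappa))},$$

where $C_1$ depends only on $T$, $C_0$, $H$ and the basis. We choose $\kappa$ such that $\kappa^2/(C_1(1+\kappa))\ge3p+2$.

There are at most $(8D/i)^i$ choices of $J$ and of the signs, and $(8D/i)^i\ge8D$ for $1\le i\le D$. Therefore

$$P(\xi_{(i)}>t_i\text{ for some }i\mid\mathcal Y)\le D(8D)^{-3p-1}\le D^{-3p}.$$

The same variance and summand bounds with $i=1$, and the Rosenthal inequality, give $E(|\xi_\iota|^{2p}\mid\mathcal Y)\le C\widehat\sigma_\ell^{2p}$. Hence $E(\|\xi\|_p^{2p}\mid\mathcal Y)\le CD^2\widehat\sigma_\ell^{2p}$. Also $\|t\|_p^p\le CD\widehat\sigma_\ell^p$. By the Cauchy–Schwarz inequality,

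$$E(Z_{\ell,j}^p\mid\mathcal Y)\le CD^{p/2-1}\cdot D\widehat\sigma_\ell^p\cdot D^{-3p/2}=C\widehat\sigma_\ell^pD^{-p}.$$

With (5.3), this gives

$$\big(EZ_{\ell,j}^p\mathbf 1_{\mathcal E}\big)^{1/p}\le Ce^{\beta\ell}n^{-1/2}2^{-jd}.\tag{5.8}$$

By (5.2), the right-hand sides of (5.7) and (5.8), summed over $j$ and $\ell\le\ell_1$, are at most $CR_n$.

**Upper bound for $\Omega_{\ell,j}$.** We use $\min(x,y)\le x^\alpha y^{1-\alpha}$ for $\alpha\in[0,1]$.

Suppose first that $0\le\alpha<r/p$. By (5.4), $(\theta_{\ell,j})_{(i)}\le A_{\ell,j}i^{-1/r}$. Moreover $\sum_{i\le D}i^{-p\alpha/r}\ln(8D/i)^{p/2}\le CD^{1-p\alpha/r}$. Thus

$$\Omega_{\ell,j}\le C2^{jd(1/2-\alpha/r)}A_{\ell,j}^\alpha\widehat\sigma_\ell^{1-\alpha}.\tag{5.9}$$

Suppose next that $r/p\le\alpha\le1$. We have $t_i\le t_1$ and $\|\theta_{\ell,j}\|_{p\alpha}\le A_{\ell,j}$. Thus

$$\Omega_{\ell,j}\le C2^{jd(1/2-1/p)}A_{\ell,j}^\alpha\big(\widehat\sigma_\ell\sqrt{j+1}\big)^{1-\alpha}.\tag{5.10}$$

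In the dense zone, $0<1-2\gamma<r/p$; we use (5.9) and set $\Gamma=2s+d$ and $\Lambda_j=1$. In the sparse zone, $r/p<1-2\gamma<1$; we use (5.10) and set $\Gamma=2s-2d/r+d$ and $\Lambda_j=j+1$. Take $\alpha=1-2\eta$. In both zones there is $\delta>0$ such that, on $\mathcal E$ and for $|\eta-\gamma|\le\delta$,

$$\Omega_{\ell,j}\le CU_\ell\,e^{-\ell/T}\Big(\frac{\Lambda_je^\ell}n\Big)^\eta2^{j\Gamma(\eta-\gamma)}.\tag{5.11}$$

*Case $T\le1/\gamma$.* Let $\Lambda=1$ in the dense zone and $\Lambda=\ln n$ in the sparse zone, so that $\Lambda_j\le C\Lambda$ for $j\le j_1$. Use the better of the choices $\eta=\gamma\pm\delta$ in (5.11). Since $e^{\ell(\gamma-1/T)}\le1$, we obtain

$$\Omega_{\ell,j}\le C\Big(\frac\Lambda n\Big)^\gamma U_\ell\,G_{j,\ell},\qquad G_{j,\ell}=\exp\big(-\delta\,|\ell+j\Gamma\ln2-\ln(n/\Lambda)|\big).$$

The row and column sums of $G$ are bounded. The Cauchy–Schwarz inequality and (5.3) then give

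$$\sum_j\Big(\sum_\ell\Omega_{\ell,j}\Big)^2\le C\Big(\frac\Lambda n\Big)^{2\gamma}\sum_j\sum_\ell G_{j,\ell}U_\ell^2\le C\Theta_n^2.$$

*Case $T>1/\gamma$.* Fix $\eta$ with $\max(1/T,\gamma-\delta)<\eta<\gamma$. The series $\sum_j\Lambda_j^\eta2^{j\Gamma(\eta-\gamma)}$ converges. By (5.11), (5.3) and $e^{\ell_1}\le n$,

$$\sum_j\sum_{\ell\le\ell_1}\Omega_{\ell,j}\le Cn^{-\eta}\sum_{\ell\le\ell_1}\frac{e^{\ell(\eta-1/T)}}{\sqrt{\ell+1}}\le C\ell_1^{-1/2}e^{-\ell_1/T}\le CR_n.$$

We insert (5.6) into (5.5), and apply Minkowski's inequality to the terms (5.7) and (5.8). Theorem 3.1 follows. □

### 5.2. Proof of Theorem 3.2

Throughout, $\varepsilon>0$ is a small constant.

**The ordinary rates.** Let $Y_1$ be uniform on $\lceil n/\varepsilon\rceil$ labels and independent of $\mathbf X_1$. Then $\rho_{\rm new}\ge1-T\varepsilon\ge c$, and $g_{\rm new}$ is the density of $\mathbf X_1$. We use the classical hypotheses

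$$g^v=1+a\sum_{\iota\in I_j}v_\iota\Psi_{j,\iota},\qquad v\in\{0,1\}^{I_j}.$$

The Kullback divergence of the sample under $g^v$ from the sample under $g^0$ is at most $na^2\|v\|_2^2$.

In the dense zone, take $2^{j(2s+d)}\asymp n$ and $a=\varepsilon n^{-1/2}$. By the Varshamov–Gilbert lemma, we can choose $v=0$ and at least $2^{D_j/8}$ other vectors, with pairwise Hamming distances at least $D_j/8$.

In the sparse zone, take $2^{j(2s-2d/r+d)}\asymp n/\ln n$ and $a=\varepsilon(\ln n/n)^{1/2}$. We choose $v=0$ and the $D_j$ unit vectors.

For small $\varepsilon$, these functions are densities that satisfy **(B1)** and **(B3)**. By (2.1), their pairwise $\mathbb L_p$ distances are at least of order $n^{-\gamma}$ in the first case and $(\ln n/n)^\gamma$ in the second. Fano's inequality (see Appendix) proves the theorem for $T\le1/\gamma$.

It remains to prove the lower bound $R_n^p$. We use two priors, in the spirit of Polyanskiy and Wu (2019). From now on, $\ell=\ell_1$.

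**An oscillating perturbation.** For $\lambda>0$, let

$$\Delta(\lambda)=\ell^{-1/2}\int H(u-\ell)J_0(2\sqrt{\lambda u})\,du,\qquad\varphi(x)=\min(x^{-1/4},x^{-4}).$$

We claim that $|\Delta(\lambda)|\le C\ell^{-1}\varphi(\lambda/\ell)$. For $\lambda\le\ell$, this follows from $|J_0(x)|\le Cx^{-1/2}$. For $\lambda>\ell$, consider the symmetric operator $\mathcal D=\partial u\partial$. It satisfies $\mathcal DJ_0(2\sqrt{\lambda u})=-\lambda J_0(2\sqrt{\lambda u})$, and $|\mathcal D^4H(\cdot-\ell)|\le C\ell^4$. Integration by parts therefore gains a factor $C(\ell/\lambda)^4$, which proves the claim.

Let $\pi$ be the probability density proportional to $\varphi(\lambda/\ell)$. Its mean $\bar\lambda$ is a constant multiple of $\ell$, and its variance is at most $C\ell^2$. For small $\varepsilon$, we have $\varepsilon|\Delta|\le\pi/2$.

**The two priors.** Let $\omega\in\{-1,1\}$ and $K=\lfloor\varepsilon n/\bar\lambda\rfloor$. Draw iid pairs $(\lambda_m,z_m)\in(0,\infty)\times\{-1,1\}$, for $m\le K$, with density

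$$\tfrac12\big(\pi(\lambda)+\omega z\varepsilon\Delta(\lambda)\big).$$

Fix a wavelet $\Psi$ of level $\tau$ and set $g_m=1+\varepsilon z_m\Psi$. Add $\lceil n/\varepsilon\rceil$ further categories, with $g_m=1$ and with equal values $\lambda_m$ whose total is $n+\sqrt n\ln n-K\bar\lambda$. Let $S$ be the sum of all the $\lambda_m$, and put $\rho_m=\lambda_m/S$.

Since $\operatorname{Var}S\le Cn\ln n$, with probability tending to one we have

$$\tfrac12\sqrt n\ln n\le S-n\le\tfrac32\sqrt n\ln n.\tag{5.12}$$

On this event, the added categories give $\rho_{\rm new}\ge(1-2\varepsilon)(1-2T\varepsilon)\ge c$. So the distribution belongs to $\mathcal F_n$ when $\varepsilon$ is small.

**The targets are separated.** We have $g_{\rm new}=1+\varepsilon\vartheta\Psi$. On the event (5.12), the estimate (5.1) gives

$$\rho_{\rm new}\,\vartheta=\frac1S\sum_{m\le K}z_m\lambda_me^{-T\lambda_m}+o(R_n).$$

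Differentiating the Laplace transform in (A.1), we find

$$E(z_1\lambda_1e^{-T\lambda_1})=\frac{\omega\varepsilon}{T^2\sqrt\ell}\int H(u-\ell)\Big(1-\frac uT\Big)e^{-u/T}du.$$

This quantity has the sign of $-\omega$, and its size is of order $\ell^{1/2}e^{-\ell/T}$. The summands are bounded, so their sum has standard deviation $O(\sqrt n)=o(nR_n)$. Since $K/S\asymp1/\ell$ and $\rho_{\rm new}\le1$, there is $c'>0$ such that, with probability tending to one,

$$-\omega\int g_{\rm new}\Psi\ge c'R_n.\tag{5.13}$$

**The priors cannot be distinguished.** Draw a sample whose size is Poisson with mean $S$. Given the parameters, its counts $n_m$ are independent Poisson variables with means $\lambda_m$. Given $(n_m,z_m)_{m\le K}$, the law of this sample does not depend on $\omega$. These $K$ pairs are iid, with law

$$P_\omega(k,z)=\tfrac12(\pi_k+\omega z\varepsilon\Delta_k),$$

where $\pi_k$ and $\Delta_k$ are the integrals of $\pi$ and $\Delta$ against $e^{-\lambda}\lambda^k/k!$. Hence $\chi^2(P_1,P_{-1})\le8\varepsilon^2\sum_k\Delta_k^2/\pi_k$.

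The density $\pi$ is decreasing. A Gamma variable with shape $k+1$ is at most $2k+2$ with probability at least $1/2$. Therefore

$$\pi_k\ge\tfrac12\pi(2k+2)\ge C^{-1}\ell^{-1}(1+k/\ell)^{-4}.$$

By (A.2), $\Delta_k=\ell^{-1/2}\langle F,y_k\rangle$, where $F(u)=H(u-\ell)e^{-u/2}$ and $y_k(u)=e^{-u/2}L_k(u)$. The $y_k$ are orthonormal eigenfunctions of $\mathcal A=-\mathcal D+u/4$, with eigenvalues $k+1/2$. Bessel's inequality gives

$$\sum_k\frac{\Delta_k^2}{\pi_k}\le C\sum_k(1+k/\ell)^4\langle F,y_k\rangle^2\le C\big(\|F\|_2^2+\ell^{-4}\|\mathcal A^2F\|_2^2\big)\le Ce^{-\ell}.$$

Thus $K\chi^2(P_1,P_{-1})\le C\varepsilon^3ne^{-\ell}/\ell\le C\varepsilon^3$, with $C$ independent of $\varepsilon$. For small $\varepsilon$, the total variation distance between the two laws of the sample is at most $1/2$.

**Conclusion.** By (5.12), the Poisson sample has at least $n$ pairs with probability tending to one. Apply any estimator $\tilde g$ to the first $n$ of them, and guess $\omega$ by the sign of $-\int\tilde g\Psi$. By (5.13) and Markov's inequality, each of the two error probabilities is at most

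$$o(1)+\Big(\frac{\|\Psi\|_\infty}{c'R_n}\Big)^p\sup_{\mathcal F_n}E\|\tilde g-g_{\rm new}\|_p^p.$$

The two error probabilities add up to at least $1/2$. This proves Theorem 3.2. □

## Appendix

We first state the classical results used above. Let $\xi_1,\xi_2,\ldots$ be independent centred variables, and let $v=\sum E\xi_i^2$.

- *Rosenthal (1970).* For $p\ge2$, $E|\sum\xi_i|^p\le C_p(\sum E|\xi_i|^p+v^{p/2})$.
- *Bernstein* (see Petrov (1995)). If $|\xi_i|\le b$, then $P(\sum\xi_i\ge x)\le\exp(-x^2/(2v+2bx/3))$ for $x>0$.
- *Fano* (Tsybakov (2009), Theorem 2.7). Consider $Q+1\ge3$ hypotheses with pairwise distances at least $2\delta$. If their Kullback divergences from one of them are at most $(\ln Q)/10$, then the minimax risk for the $p$-th power of the distance is at least $c_p\delta^p$, with $c_p>0$.

The following facts on special functions are classical; see Szegő (1975), Chapters 1 and 5. We have $|J_0(x)|\le1$, $J_0'=-J_1$ and $|J_0(x)|+|J_1(x)|\le Cx^{-1/2}$ for $x>0$. For $\lambda,u,a>0$,

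$$\sum_{k\ge0}\frac{e^{-\lambda}\lambda^k}{k!}L_k(u)=J_0(2\sqrt{\lambda u}),\qquad\int_0^\infty e^{-au}J_0(2\sqrt{\lambda u})\,du=\frac{e^{-\lambda/a}}a,\tag{A.1}$$

$$\int_0^\infty\frac{e^{-\lambda}\lambda^k}{k!}J_0(2\sqrt{\lambda u})\,d\lambda=e^{-u}L_k(u).\tag{A.2}$$

The functions $y_k=e^{-u/2}L_k$ are orthonormal on $(0,\infty)$, and

$$(uy_k')'+(k+\tfrac12-\tfrac u4)y_k=0.\tag{A.3}$$

Bessel functions and Laguerre polynomials already appear in the analysis of the species problem by Orlitsky *et al.* (2016) and Polyanskiy and Wu (2019).

**Lemma A.1.** *Let $T>2$ and $b_\ell(\lambda)=\sum_{k\ge0}w_\ell(k)e^{-\lambda}\lambda^k/k!$. For all $\lambda>0$ and $k,\ell\ge0$:*

1. $\sum_{\ell\ge0}b_\ell(\lambda)=e^{-T\lambda}$;
2. $e^{\ell/T}|b_\ell(\lambda)|\le C(\ell+1)^{-1/2}$ *and* $\sum_{\ell\ge0}e^{2\ell/T}b_\ell(\lambda)^2\le C$;
3. $e^{-\beta\ell}|w_\ell(k)|\le C\sqrt{k+1}/(k+\ell+1)$.

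*In particular, $e^{-\beta\ell}|w_\ell(k)|\le C(\max(k,\ell)+1)^{-1/2}$ and $\sum_{\ell\ge0}e^{-2\beta\ell}w_\ell(k)^2\le C$.*

*Proof.* By (A.1), $b_\ell(\lambda)=\int\mu_\ell(u)J_0(2\sqrt{\lambda u})\,du$. Since $\sum_\ell\mu_\ell=e^{-u/T}/T$, the second identity in (A.1) gives the first assertion.

Clearly $|b_0|\le C$. Let $\ell\ge1$. The bound on $J_0$ gives $|b_\ell(\lambda)|\le Ce^{-\ell/T}(\lambda\ell)^{-1/4}$. Also, $\mu_\ell$ is the derivative of a function supported in $[\ell,\ell+2]$ and bounded by $Ce^{-\ell/T}$. Integration by parts and the bound on $J_1$ give $|b_\ell(\lambda)|\le Ce^{-\ell/T}\lambda^{1/4}\ell^{-3/4}$. Together,

$$e^{\ell/T}|b_\ell(\lambda)|\le C\ell^{-1/2}\min(\lambda/\ell,\ell/\lambda)^{1/4}.$$

The second assertion follows, on splitting the sum at $\ell=\lambda$.

For the third assertion, write $y=y_k$ and $\bar k=k+1/2$. We first show that

$$|uy'(u)|\le\sqrt{\bar k}\qquad(u\ge0).\tag{A.4}$$

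Let $\mathcal Q=(uy')^2+u(\bar k-u/4)y^2$. By (A.3), $\mathcal Q'=(\bar k-u/2)y^2$. Since $\mathcal Q(0)=0$ and $\int y^2=1$, we have $\mathcal Q\le\bar k$. The function $uy'$ vanishes at $0$ and at infinity. At a point where $|uy'|$ is maximal, $(uy')'=0$, so that $(\bar k-u/4)y=0$. At this point $(uy')^2=\mathcal Q\le\bar k$, which proves (A.4).

Now $w_\ell(k)=\int e^{u/2}\mu_\ell\,y\,du$. Suppose first that $\bar k\ge\ell+2$. Then $\bar k-u/4\ge3\bar k/4$ on the support of $\mu_\ell$. By (A.3) and an integration by parts, whose boundary terms vanish also for $\ell=0$,

$$w_\ell(k)=\int\Big(\frac{e^{u/2}\mu_\ell}{\bar k-u/4}\Big)'uy'\,du.$$

So (A.4) gives $|w_\ell(k)|\le Ce^{\beta\ell}\bar k^{-1/2}$, as required.

Suppose next that $\bar k<\ell+2$. If $\ell=0$, only $k=0$ and $k=1$ are concerned, and the bound is trivial. If $\ell\ge1$, we use $e^{u/2}(\partial+\frac12)h=(e^{u/2}h)'$. It shows that $e^{u/2}\mu_\ell$ is the derivative of a function supported in $[\ell,\ell+2]$ and bounded by $Ce^{\beta\ell}$. Integration by parts and (A.4) give $|w_\ell(k)|\le Ce^{\beta\ell}\bar k^{1/2}/\ell$, as required. □

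**Lemma A.2.** *Let $v=\theta+\xi\in\mathbb R^D$ and $1\le p<\infty$, and let $t=(t_i)$ be given by (3.1). Then*

$$\|\mathcal T(v,\sigma)-\theta\|_p\le\|\xi\|_p+3\|t\|_p.$$

*If moreover $\xi_{(i)}\le t_i$ for all $i$, then*

$$\|\mathcal T(v,\sigma)-\theta\|_p^p\le C_p\sum_i\min(\theta_{(i)},t_i)^p.$$

*Proof.* The discarded entries satisfy $v_{(i)}<3t_i$ for $i>\widehat k$. This gives the first inequality.

For the second, we use three elementary facts: for any vectors $a$ and $b$ and any $i,k\le D$,

$$(a+b)_{(i)}\le a_{(\lceil i/2\rceil)}+b_{(\lceil i/2\rceil)},\qquad t_{\lceil i/2\rceil}\le2t_i,\qquad\sum_{i\le k}t_i^p\le C_pkt_k^p.$$

If $\widehat k\ge1$, then $\theta_{(\lceil\widehat k/2\rceil)}\ge3t_{\widehat k}-2t_{\widehat k}=t_{\widehat k}$. So the contribution of the kept entries is at most

$$\sum_{i\le\widehat k}t_i^p\le C_p\widehat k\,t_{\widehat k}^p\le2C_p\sum_i\min(\theta_{(i)},t_i)^p.$$

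On the discarded entries, the $i$-th largest absolute value of $v$ is at most $3t_i$, and that of $\xi$ is at most $t_i$. Hence that of $\theta$ is at most $4t_{\lceil i/2\rceil}\le8t_i$. It is also at most $\theta_{(i)}$. Summing over $i$ ends the proof. □

## References

Abramovich, F. and Benjamini, Y. (1996). Adaptive thresholding of wavelet coefficients, *Computational Statistics and Data Analysis*, 22, 351-361.

Abramovich, F., Benjamini, Y., Donoho, D.L. and Johnstone, I.M. (2006). Adapting to unknown sparsity by controlling the false discovery rate, *Annals of Statistics*, 34, 584-653.

Chao, A., Chiu, C.-H., Colwell, R.K., Magnago, L.F.S., Chazdon, R.L. and Gotelli, N.J. (2017). Deciphering the enigma of undetected species, phylogenetic, and functional diversity based on Good-Turing theory, *Ecology*, 98, 2914-2929.

Chesneau, C. and Doosti, H. (2016). A note on the adaptive estimation of a conditional continuous-discrete multivariate density by wavelet methods, preprint.

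Cohen, A., Daubechies, I. and Vial, P. (1993). Wavelets on the interval and fast wavelet transforms, *Applied and Computational Harmonic Analysis*, 1, 54-81.

Donoho, D.L., Johnstone, I.M., Kerkyacharian, G. and Picard, D. (1996). Density estimation by wavelet thresholding, *Annals of Statistics*, 24, 508-539.

Efron, B. and Thisted, R. (1976). Estimating the number of unseen species: how many words did Shakespeare know?, *Biometrika*, 63, 435-447.

Eriksson, E. (2026). The unseen species problem revisited, arXiv:2602.08769.

Good, I.J. (1953). The population frequencies of species and the estimation of population parameters, *Biometrika*, 40, 237-264.

Good, I.J. and Toulmin, G.H. (1956). The number of new species, and the increase in population coverage, when a sample is increased, *Biometrika*, 43, 45-63.

Härdle, W., Kerkyacharian, G., Picard, D. and Tsybakov, A. (1998). *Wavelets, Approximation, and Statistical Applications*, Springer.

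Li, Q. and Racine, J. (2003). Nonparametric estimation of distributions with categorical and continuous data, *Journal of Multivariate Analysis*, 86, 266-292.

Meyer, Y. (1992). *Wavelets and Operators*, Cambridge University Press.

Orlitsky, A., Suresh, A.T. and Wu, Y. (2016). Optimal prediction of the number of unseen species, *Proceedings of the National Academy of Sciences*, 113, 13283-13288.

Petrov, V.V. (1995). *Limit Theorems of Probability Theory*, Clarendon Press.

Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens, arXiv:1902.05616.

Rosenthal, H.P. (1970). On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables, *Israel Journal of Mathematics*, 8, 273-303.

Szegő, G. (1975). *Orthogonal Polynomials*, fourth edition, American Mathematical Society.

Tsybakov, A.B. (2009). *Introduction to Nonparametric Estimation*, Springer.

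Vasiliev, V. (2014). A truncated estimation method with guaranteed accuracy, *Annals of the Institute of Statistical Mathematics*, 66, 141-163.
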